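# Exact rate and limit dynamics of a self-adaptive two-step inertial method for split common null point problems with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The self-adaptive step sizes of Reich and Tuyen have a positive constant in the denominator. We determine how the two-step inertial method built on them approaches a solution of the split common null point problem with $t$ output sets, when the parameters are constant and there is no fixed point constraint. Under an error bound, a run converging in norm to a solution $x^*$ either converges geometrically or has an error of exact order $n^{-1/2}$. The second case occurs for every run started at rest near, but outside, the solution set. We then ask whether $\sqrt n\,(x_n-x^*)$ has a limit. It does for finite-dimensional split feasibility problems with semialgebraic convex sets satisfying the error bound, and for positive definite diagonal data with $t\le2$. For $t\ge3$ it need not. In fact, every orbit of every replicator equation with $t$ strategies and polynomial payoffs is reproduced, on the time scale $\log n$, by the rescaled error of a positive definite diagonal problem with $t$ outputs. Hence the cluster set of the rescaled error can be homeomorphic to the limit set of any bounded orbit of any polynomial vector field on $\mathbb R^{t-1}$.

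**Keywords:** split common null point problem; self-adaptive step size; two-step inertia; exact rate; replicator equation

**Mathematics Subject Classification:** 47H05, 47J25, 37N40, 90C25

## 1. Introduction

In what follows, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $I$ is the identity, and $P_Q$ and $N_Q$ are the metric projection and the normal cone operator of a closed convex set $Q$. For positive sequences, $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants.

Consider bounded linear operators $T_i:\mathcal H_1\to\mathcal H_2$ and maximal monotone operators $B_i:\mathcal H_2\to2^{\mathcal H_2}$, $i=1,\dots,t$. The split common null point problem with multiple output sets asks for a point of
$$\Upsilon:=\bigcap_{i=1}^tT_i^{-1}\big(B_i^{-1}0\big).\tag{1.1}$$
It grew out of the split common null point problem of Byrne, Censor, Gibali and Reich [8]. For $B_i=N_{Q_i}$ it asks for $T_ix\in Q_i$ for all $i$, a form of the split feasibility problem of Censor and Elfving [10].

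Write $R_i=I-(I+r_iB_i)^{-1}$ with $r_i>0$. For split feasibility, López et al. [16] avoided operator norms by using the step size $\|R_iT_iy\|^2/\|T_i^*R_iT_iy\|^2$. In 2021, Reich and Tuyen [19] gave each output its own step size, a multiple of
$$\tau_i(y)=\frac{\|R_iT_iy\|^2}{\|T_i^*R_iT_iy\|^2+\kappa_i},\qquad\kappa_i>0,\tag{1.2}$$
and proved strong convergence of a viscosity method. The term $\kappa_i$ prevents division by zero.

In 2023, Okeke, Adamu, Promkam and Sunthrayuth [17] combined (1.2) with two inertial terms and proved weak convergence. Their method also handles fixed point constraints $x=U_jx$. For $U_j=I$ and constant parameters it reads
$$y_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\qquad x_{n+1}=y_n-\sum_{i=1}^tc_i\tau_i(y_n)T_i^*R_iT_iy_n.\tag{1.3}$$
In their notation, $c_i=\rho\,\delta_{i,n}\rho_{i,n}$ and $\kappa_i=\theta_{i,n}$.

These convergence theorems leave a basic question open: *how fast, and from which direction, do the iterates approach their limit?* For related methods without $\kappa_i$, regularity assumptions give linear convergence [9]. With $\kappa_i>0$, however, the correction in (1.3) vanishes to third order on $\Upsilon$.

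Questions of this kind have been studied for other processes. Haraux [13] and Ghisi, Gobbino and Haraux [12] proved a slow–fast alternative for damped evolution equations such as $u''+u'+u^3=0$. Akaike [2] showed that the normalized errors of steepest descent on a quadratic asymptotically alternate between two directions. Other renormalized gradient iterations are studied in [18], and chaotic behavior of gradient methods is reported in [11]. Convergent trajectories of analytic gradient flows have a limiting direction, by the theorem of Kurdyka, Mostowski and Parusiński [15]. We know of no corresponding result for (1.2).

**Our Contributions.** We answer the question for (1.3) as follows.

- Under an error bound, a run converging in norm to a solution is either geometric or of exact order $n^{-1/2}$, with sharp constants (Theorem 3.5).
- The rescaled error $\sqrt n\,(x_n-x^*)$ converges for finite-dimensional semialgebraic split feasibility problems with the error bound (Theorem 3.6). It also converges when $t\le2$ and the $T_i,B_i$ are positive definite diagonal matrices (Theorem 3.8).
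- Our main result is that such diagonal problems with $t$ outputs reproduce every polynomial replicator dynamics with $t$ strategies (Theorem 3.9). Three outputs allow periodic motion in $\log n$, and four allow the limit sets of the Lorenz system. This happens although the problem only asks for the common minimizer of separable, strongly convex quadratics.

Theorem 3.5 is a discrete analogue of [12, 13], and Theorem 3.6 uses the Łojasiewicz argument of [1]. That competition and game dynamics can be arbitrarily complicated was shown by Smale [20] and by Andrade, Frongillo and Piliouras [3]. Our proof of Theorem 3.9 uses a monomial lifting in the spirit of Brenig [7] and a shadowing argument in the spirit of Benaïm and Hirsch [4]. What is new is that the fixed algorithm (1.3) realizes these dynamics for all time, with an error tending to zero.

## 2. Preliminaries

Each $R_i$ vanishes exactly on $B_i^{-1}0$ and is firmly nonexpansive:
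$$\langle R_iu-R_iv,u-v\rangle\ge\|R_iu-R_iv\|^2.$$
The set $\Upsilon$ is closed and convex. We write $d(y)=\operatorname{dist}(y,\Upsilon)$ and $\mu_i=c_i/\kappa_i$. The letter $C$ denotes positive constants that do not depend on $n$.

**Definition 2.1.** Problem (1.1) satisfies the *error bound* if for every bounded set $S$ there is $\gamma>0$ such that
$$\sum_i\mu_i\|R_iT_iy\|^4\ge\gamma\,d(y)^4\qquad(y\in S).\tag{EB}$$

This holds if some $R_iT_i$ is an invertible matrix and $\Upsilon=\{0\}$. For $B_i=N_{Q_i}$ it holds for polyhedra in finite dimensions, by Hoffman's theorem [14]. It also holds if each $Q_i$ contains the ball of radius $r$ about $T_ix^\circ$ for some $x^\circ$. Indeed, $(ry+ex^\circ)/(r+e)$ then lies in $\Upsilon$ for $e=\max_i\operatorname{dist}(T_iy,Q_i)$.

**Lemma 2.2.** *(i) Let $G:\mathbb R^m\to\mathbb R$ be $C^1$ and semialgebraic, let $S$ be compact, and let $G_*\in\mathbb R$. There are $\chi\in[\frac12,1)$ and $C$ such that $|G(u)-G_*|^\chi\le C\|\nabla G(u)\|$ for all $u\in S$ with $|G(u)-G_*|$ sufficiently small.*

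*(ii) Let $Q\subset\mathbb R^m$ be closed, convex and semialgebraic, with tangent cone $\mathcal K$ at $z\in Q$. For some $\zeta\in(0,1]$,*
$$P_Q(z+w)=z+P_{\mathcal K}w+O(\|w\|^{1+2\zeta})\qquad(w\to0).$$

*Proof.* Part (i) is the Łojasiewicz inequality [6], made uniform by compactness of $S\cap G^{-1}(G_*)$.

For (ii), the directional derivative of $P_Q$ at $z$ is $P_{\mathcal K}$ [21]. Both maps are Lipschitz, so the maximum of the remainder over $\|w\|\le s$ is $o(s)$. This maximum is a semialgebraic function of $s$. Near $0$ it is therefore zero or asymptotic to a multiple of a power of $s$ [5], and the exponent must exceed $1$. □

**Lemma 2.3.** *A continuous self-map $Z$ of a standard simplex that sends each closed face into itself is onto.*

*Proof.* Fix a point $Y$ of the simplex. The face spanned by the vertices $k\in J$ is covered by the closed sets $\{P:Z_k(P)\ge Y_k\}$, $k\in J$. By the Knaster–Kuratowski–Mazurkiewicz theorem, some $P$ satisfies $Z_k(P)\ge Y_k$ for all $k$. Hence $Z(P)=Y$. □

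**Lemma 2.4.** *Let $q\in(0,1)$. Suppose that nonnegative numbers $d_n,v_n,\epsilon_n$ satisfy, for $n\ge N$, the inequalities $\epsilon_n\le(1-q)/8$ and*
$$d_{n+1}\ge d_n-\epsilon_n(d_n+v_n),\qquad v_{n+1}\le qv_n+\epsilon_n(d_n+v_n).$$

*(i) If $d_n\le v_n$, then $v_{n+1}\le(q+2\epsilon_n)v_n$.*

*(ii) If $v_N<d_N$, then $v_n<d_n$ and $d_{n+1}\ge(1-2\epsilon_n)d_n$ for all $n\ge N$.*

*(iii) If, in the situation of (ii), $\epsilon_{n+1}\ge\frac{3+q}4\epsilon_n>0$ for $n\ge N$, then $v_n\le L\epsilon_nd_n$, where $L=\max\{v_N/(\epsilon_Nd_N),\,16/(1-q)\}$.*

*Proof.* Part (i) is immediate. If $w_n=v_n/d_n<1$, then $d_{n+1}\ge(1-2\epsilon_n)d_n$ and
$$w_{n+1}\le\frac{qw_n+2\epsilon_n}{1-2\epsilon_n}\le\frac{1+q}2w_n+4\epsilon_n<1.$$
This proves (ii). If also $w_n\le L\epsilon_n$, then $w_{n+1}\le(\frac{1+q}2L+4)\epsilon_n\le\frac{3+q}4L\epsilon_n\le L\epsilon_{n+1}$, which proves (iii). □

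## 3. Main results

The following conditions are in force from now on. The error bound is assumed only where stated.

**Assumptions 3.1.**

*(a) $\Upsilon\ne\emptyset$, and $c_i,\kappa_i,r_i$ are positive constants.*

*(b) $|\delta|<1$ and $|\theta|<1-\delta$. Equivalently, the largest modulus $\lambda$ of a root of $z^2-\theta z-\delta$ is less than $1$.*

The assumptions of [17] imply $\theta\ge0\ge\delta$ and $\theta+|\delta|<1$, and hence (b).

**Algorithm 3.2.**

***Step 1.*** *Select $x_{-1},x_0,x_1\in\mathcal H_1$, and define $A(y)=\sum_ic_i\tau_i(y)T_i^*R_iT_iy$ with $\tau_i$ from (1.2).*

***Step 2.*** *For $n=1,2,\dots$, form $y_n$ as in (1.3), and put $h_n=A(y_n)$ and $x_{n+1}=y_n-h_n$.*

Let $\Delta_n=x_n-x_{n-1}$. A run *starts at rest* if $x_{-1}=x_0=x_1$. It is *successful* if $\Delta_n\to0$ and $d(x_n)\to0$. Every run that converges in norm to a solution is successful. Put
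$$g=\frac1{1-\theta-\delta}>0,\qquad p_n=g(x_n-\theta x_{n-1}-\delta x_{n-2}),\qquad d_n=d(p_n),$$
$$\Lambda=\sum_i\mu_i\|T_i\|^4,\qquad E(y)=\sum_ic_i\tau_i(y)\|R_iT_iy\|^2.$$

**Lemma 3.3.** *(i) For $y\in\mathcal H_1$ and $z\in\Upsilon$,*
$$\langle A(y),y-z\rangle\ge E(y),\qquad\|A(y)\|\le\Lambda d(y)^3,\qquad\|A(y)\|^2\le Cd(y)^2E(y).\tag{3.1}$$

*(ii) Let $q\in(\lambda,1)$. There are $K\ge1$ and an equivalent norm on $\mathcal H_1\times\mathcal H_1$ such that the norm $v_n$ of $(\Delta_n,\Delta_{n-1})$ satisfies*
$$p_{n+1}=p_n-gh_n,\qquad v_{n+1}\le qv_n+K\|h_n\|,\qquad\|x_n-p_n\|+\|y_n-p_n\|\le Kv_n.\tag{3.2}$$
*Part (ii) holds for an arbitrary sequence $h_n$.*

*Proof.* (i) The first inequality follows from firm nonexpansiveness and $R_iT_iz=0$. The second follows from $\|R_iT_iy\|\le\|T_i\|d(y)$. For the third, the Cauchy–Schwarz inequality gives
$$\|A(y)\|^2\le\Big(\sum_ic_i\Big)\sum_ic_i\tau_i(y)^2\|T_i^*R_iT_iy\|^2\le\Big(\sum_ic_i\Big)\max_i\frac{\|T_i\|^4}{\kappa_i}\,d(y)^2E(y).$$

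(ii) We have $\Delta_{n+1}=\theta\Delta_n+\delta\Delta_{n-1}-h_n$, which is equivalent to the first identity. The map $M(a,b)=(\theta a+\delta b,a)$ has spectral radius at most $\lambda$. It contracts the norm $|V|=\sum_{j\ge0}q^{-j}\|M^jV\|$ by the factor $q$, and this gives the second relation. The third follows from
$$p_n-x_n=g\big((\theta+\delta)\Delta_n+\delta\Delta_{n-1}\big),\qquad y_n-x_n=\theta\Delta_n+\delta\Delta_{n-1}.\qquad□$$

We record two consequences. For $z\in\Upsilon$,
$$\|p_{n+1}-z\|^2\le\|p_n-z\|^2-2gE(y_n)+2gK\|h_n\|v_n+g^2\|h_n\|^2.\tag{3.3}$$
Also $\|h_n\|\le\Lambda K^3(d_n+v_n)^3$. So $d_n$ and $v_n$ satisfy the two recursive inequalities of Lemma 2.4 with
$$\epsilon_n=C_0(d_n+v_n)^2,\tag{3.4}$$
where $C_0>0$ does not depend on the run.

**Lemma 3.4.** *There are $\eta_0,C>0$, independent of the run, with the following properties.*

*(i) If $x_{-1},x_0,x_1$ lie within $\eta_0$ of some $z\in\Upsilon$, then the run is bounded and $\Delta_n\to0$.*

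*(ii) If the run starts at rest and $0<d(x_1)\le\eta_0$, then $v_n<d_n\le d_1$ and $v_n\le Cd_n^3$ for all $n$.*

*(iii) Under (EB), every bounded run with $\Delta_n\to0$ is successful.*

*Proof.* (i) Put $W_n=\|p_n-z\|^2+v_n^2$. By convexity, $v_{n+1}^2\le qv_n^2+K^2\|h_n\|^2/(1-q)$. Add this to (3.3) and use $2gK\|h_n\|v_n\le(1-q)v_n^2+C\|h_n\|^2$. Since $d(y_n)^2\le CW_n$, the last inequality in (3.1) gives
$$W_{n+1}\le W_n-(2g-C_1W_n)E(y_n)$$
for a constant $C_1$. Choose $\eta_0$ so small that $C_1W_1\le g$. By induction, $W_{n+1}\le W_n-gE(y_n)$. So the run is bounded and $E(y_n)\to0$. Then $h_n\to0$ by (3.1), and $v_n\to0$ by (3.2).

(ii) Here $p_1=x_1$ and $v_1=0$. Taking $z=P_\Upsilon x_1$ gives $d_n^2+v_n^2\le W_n\le d_1^2$. For small $\eta_0$, Lemma 2.4(ii) with (3.4) yields $v_n<d_n$. We may therefore replace (3.4) by $\epsilon_n=4C_0d_n^2$. After decreasing $\eta_0$, we have $\epsilon_{n+1}/\epsilon_n\ge(1-2\epsilon_n)^2\ge(3+q)/4$, and Lemma 2.4(iii) applies.

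(iii) We have $h_n=\theta\Delta_n+\delta\Delta_{n-1}-\Delta_{n+1}\to0$, so $E(y_n)\to0$ by (3.1). The denominators in (1.2) are bounded along the run, so $R_iT_iy_n\to0$ for each $i$. Thus $d(y_n)\to0$, and $d(x_n)\to0$. □

Part (i) fails for every $(\theta,\delta)$ that violates Assumption 3.1(b), as the case $\mathcal H_1=\mathbb R$, $B_i=0$ shows. For the parameters admitted in [17], every run is bounded and has $\Delta_n\to0$ [17, Theorem 3.5 and (3.31)]. For those parameters and under (EB), *every* run is therefore successful.

**Theorem 3.5.** *Every successful run is of exactly one of two types.*

*(Fast) It converges to some $x^*\in\Upsilon$, and $\limsup_n\|x_n-x^*\|^{1/n}\le\lambda$.*

*(Slow) It satisfies $v_n=O(d_n^3)$, $d_{n+1}/d_n\to1$, and*
$$\liminf_n\,n\,d(x_n)^2\ge\frac{1-\theta-\delta}{2\Lambda}.\tag{3.5}$$

*A successful run started as in Lemma 3.4(ii) is slow. If (EB) holds, with constant $\gamma$ on $\{y_n\}$, then a slow run also satisfies*
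$$\limsup_n\,n\,d(x_n)^2\le\frac{1-\theta-\delta}{2\gamma},\tag{3.6}$$
*and it converges to some $x^*\in\Upsilon$ with $\|x_n-x^*\|\asymp\|p_n-x^*\|\asymp n^{-1/2}$ for large $n$.*

*Proof.* Since $d_n,v_n\to0$, Lemma 2.4 applies for large $n$ with (3.4).

Suppose that $d_n\le v_n$ for all large $n$. Then $v_{n+1}\le(q+o(1))v_n$. Hence $x_n$ converges to some $x^*\in\Upsilon$, and $\limsup_n\|x_n-x^*\|^{1/n}\le q$.

Otherwise $v_n<d_n$ for all large $n$, by Lemma 2.4(ii). The runs of Lemma 3.4(ii) fall under this case. Taking $\epsilon_n=4C_0d_n^2$ in Lemma 2.4(iii), we get $v_n=O(d_n^3)$. Hence $d(x_n)/d_n\to1$ and $d(y_n)/d_n\to1$, and
$$|d_{n+1}-d_n|\le g\|h_n\|\le(g\Lambda+o(1))d_n^3.$$
It follows that $d_{n+1}/d_n\to1$ and $d_{n+1}^{-2}-d_n^{-2}\le2g\Lambda+o(1)$. Summing gives (3.5).

The conclusions of the two cases are incompatible, so the case that occurs does not depend on $q$. In the first case we may thus let $q\downarrow\lambda$.

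Finally, assume (EB) and let the run be slow. Taking $z=P_\Upsilon p_n$ in (3.3) gives
$$d_{n+1}^2\le d_n^2-2gE(y_n)+O(d_n^6)\le d_n^2-(2g\gamma-o(1))d_n^4.$$
So $d_{n+1}^{-2}-d_n^{-2}\ge2g\gamma-o(1)$, which proves (3.6). Now $\|h_n\|$ and $v_n$ are $O(n^{-3/2})$. By (3.2), $p_n$ and $x_n$ converge to a point $x^*\in\Upsilon$ at the rate $O(n^{-1/2})$. The matching lower bound is (3.5). □

We turn to the direction of approach, beginning with split feasibility.

**Theorem 3.6.** *Let $\mathcal H_1,\mathcal H_2$ be finite-dimensional, let $B_i=N_{Q_i}$ with $Q_i$ closed, convex and semialgebraic, and assume (EB). Then every successful run satisfies*
$$x_n=x^*+\sqrt{\frac{1-\theta-\delta}{n}}\,\big(u+o(1)\big)$$
*for some $x^*\in\Upsilon$ and some vector $u$, which is nonzero exactly when the run is slow. If $\mathcal K_i$ is the tangent cone of $Q_i$ at $T_ix^*$, then*
$$u=2\nabla\Phi(u),\qquad\text{where }\ \Phi(w)=\frac14\sum_i\mu_i\operatorname{dist}(T_iw,\mathcal K_i)^4.$$

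*Proof.* For a fast run take $u=0$. Let the run be slow. The gradient
$$\nabla\Phi(w)=\sum_i\mu_i\|(I-P_{\mathcal K_i})T_iw\|^2\,T_i^*(I-P_{\mathcal K_i})T_iw$$
is positively homogeneous of degree three, with Lipschitz constant $O(s^2)$ on the ball of radius $s$. Since $R_i=I-P_{Q_i}$, Lemma 2.2(ii) gives $A(x^*+w)=\nabla\Phi(w)+O(\|w\|^{3+2\zeta})$ for some $\zeta\in(0,1]$. By Theorem 3.5,
$$h_n=\nabla\Phi(p_n-x^*)+O(n^{-3/2-\zeta}).$$
Put $u_n=\sqrt{gn}\,(p_n-x^*)$ and $G(w)=\Phi(w)-\frac14\|w\|^2$. Then $\|u_n\|\asymp1$ for large $n$, and
$$u_{n+1}=u_n-\tfrac1n\big(\nabla G(u_n)+O(n^{-\zeta})\big).$$

Let $N_n=\|\nabla G(u_n)\|+n^{-\zeta}$. Since $\nabla G$ is Lipschitz on bounded sets, for large $n$ we have
$$G(u_{n+1})\le G(u_n)-\frac{N_n^2}{4n}+Cn^{-1-2\zeta}.$$
For a large constant $C'$, the bounded sequence $G(u_n)+C'n^{-2\zeta}$ therefore eventually decreases by at least $N_n^2/(4n)$ at step $n$. Let $G_*$ be its limit, and let $F_n>0$ be its excess over $G_*$.

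The function $G$ is $C^1$ and semialgebraic. Lemma 2.2(i) and $\chi\ge\frac12$ give $F_n^\chi\le CN_n$ for large $n$. By concavity,
$$F_n^{1-\chi}-F_{n+1}^{1-\chi}\ge(1-\chi)F_n^{-\chi}(F_n-F_{n+1})\ge\frac{N_n}{Cn}.$$
Thus $\sum N_n/n<\infty$. Since $\|u_{n+1}-u_n\|\le CN_n/n$, the sequence $u_n$ converges to some $u\ne0$. Since $\sum1/n=\infty$, we have $\nabla G(u)=0$. Finally, $x_n-p_n=O(n^{-3/2})$. □

This proof works because the leading part of $A$ is a gradient. That property can fail even when every $B_i$ is a gradient.

Call (1.1) a *diagonal problem* if $\mathcal H_1=\mathcal H_2=\mathbb R^m$ and all $T_i,B_i$ are positive definite diagonal matrices. Then $\Upsilon=\{0\}$ and (EB) holds. Let $T_{ik}>0$ and $R_{ik}\in(0,1)$ be the diagonal entries of $T_i$ and $R_i$, and put
$$a_{ik}=T_{ik}^2R_{ik},\qquad b_{ik}=T_{ik}^2R_{ik}^2.$$
All values $0<b_{ik}<a_{ik}$ occur, for the choice
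$$T_{ik}=\frac{a_{ik}}{\sqrt{b_{ik}}},\qquad B_{ik}=\frac{b_{ik}}{r_i(a_{ik}-b_{ik})}.\tag{3.7}$$
Define vectors $a_k,\alpha_n\in\mathbb R^t$ and, when $p_n\ne0$, a probability vector $P_n$ by
$$a_k=(a_{ik})_i,\qquad\alpha_n=\Big(g\mu_i\sum_lb_{il}p_{n,l}^2\Big)_i,\qquad P_{n,k}=\frac{p_{n,k}^2}{\|p_n\|^2}.$$

**Lemma 3.7.** *Consider a slow run of a diagonal problem.*

*(i) For every $k$ and all large $n$,*
$$p_{n+1,k}^2=p_{n,k}^2\big(1-2\langle a_k,\alpha_n\rangle\big)+O(\|p_n\|^6).\tag{3.8}$$
*For the runs of Lemma 3.4(ii), this holds for all $n\ge1$ with a uniform constant.*

*(ii) There is a nonempty set $J$ of indices such that $p_{n,k}$ and $x_{n,k}$ decay geometrically for $k\notin J$. For $k\in J$, they eventually have a common constant sign, and there is $\xi_k>0$ with*
$$p_{n,k}^2=\xi_ke^{-2\langle a_k,s_n\rangle}\big(1+O(1/n)\big),\qquad s_n=\sum_{j<n}\alpha_j.\tag{3.9}$$

*Proof.* We have $A(y)_k=\varphi_k(y)y_k$, where
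$$\varphi_k(y)=\sum_ic_i\tau_i(y)a_{ik}=\sum_i\mu_ia_{ik}\sum_lb_{il}y_l^2+O(\|y\|^4).$$
Since $y_n=p_n+O(\|p_n\|^3)$, we get $g\varphi_k(y_n)=\langle a_k,\alpha_n\rangle+O(\|p_n\|^4)$. Together with (3.2) this proves (i). The uniformity comes from Lemma 3.4(ii).

For (ii), apply Lemma 3.3(ii) to the $k$-th coordinate alone, and call the resulting velocity norm $v_{n,k}$. For large $n$, the pair $|p_{n,k}|,v_{n,k}$ satisfies the hypotheses of Lemma 2.4 with $\epsilon_n=C\|p_n\|^2$. Here $\epsilon_n\asymp1/n$ and $\epsilon_{n+1}/\epsilon_n\to1$. So either both members of the pair decay geometrically, or eventually $p_{n,k}\ne0$ and $v_{n,k}=O(|p_{n,k}|/n)$.

Let $J$ consist of the indices of the second kind. It is nonempty because the run is slow. For $k\in J$, both $x_{n,k}$ and $y_{n,k}$ equal $p_{n,k}(1+O(1/n))$, so
$$p_{n+1,k}=p_{n,k}\big(1-\langle a_k,\alpha_n\rangle+O(n^{-2})\big).$$
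The signs are therefore eventually constant. Taking logarithms and summing gives (3.9). □

**Theorem 3.8.** *For a slow run of a diagonal problem, the cluster points of $P_n$ lie in a finite union of manifolds of dimension at most $t-1$. If $t\le2$, then $\sqrt n\,x_n$ converges for every successful run.*

*Proof.* A fast run has $\sqrt n\,x_n\to0$, so let the run be slow. Each component of $\alpha_n$ is $\asymp1/n$, so each component of $s_n$ is $\asymp\log n$. Since $P_{n+1}-P_n\to0$, the cluster set $\Omega$ of $P_n$ is connected.

Let $P\in\Omega$ have support $S\subset J$. Choose a subsequence along which $P_n\to P$ and $s_n/\|s_n\|\to w$. For $k,l\in S$, (3.9) shows that $\langle a_k-a_l,s_n\rangle$ converges along the subsequence, and
$$\log(P_k/P_l)=\log(\xi_k/\xi_l)-2\lim\langle a_k-a_l,s_n\rangle.$$
In particular $\langle a_k-a_l,w\rangle=0$, so these differences span a space of dimension at most $t-1$. The logarithmic ratios, which determine $P$, thus lie in an affine space of dimension at most $t-1$ that depends only on $S$ and the run. This proves the first claim.

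Now let $t\le2$. Call $P\in\Omega$ *pure* if $a_k$ is constant on its support. A pure point is determined by its support, so there are finitely many. If all points of $\Omega$ are pure, as they are when $t=1$, then $\Omega$ is a singleton by connectedness.

Otherwise $t=2$, and we can choose $P$, $w$ and $k,l\in S$ as above with $e=a_k-a_l\ne0$. For $j\in J$ the ratio $P_{n,j}/P_{n,k}$ is bounded along the subsequence, so $\langle a_j-a_k,w\rangle\ge0$. Write
$$s_n=\ell_nw+z_ne.$$
The unit vector $w$ is nonnegative and orthogonal to $e$, so $\ell_n\asymp\log n$. The sequence $z_n$ has a finite cluster point $z_*$.

Consider all $n$ with $|z_n-z_*|\le1$. By (3.9), the indices $j\in J$ with $\langle a_j-a_k,w\rangle>0$ carry a mass bounded by a negative power of $n$, as do the indices outside $J$. The ratios of the remaining coordinates are continuous functions of $z_n$, up to factors $1+O(1/n)$. So there are $\zeta>0$ and a continuous map $\Pi$ with
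$$P_n=\Pi(z_n)+O(n^{-\zeta})\qquad\text{whenever }|z_n-z_*|\le1.$$
The vector $\alpha_n/\|p_n\|^2$ is a linear function of $P_n$. Hence, for these $n$ and a continuous function $F$,
$$z_{n+1}-z_n=\|p_n\|^2\big(F(z_n)+O(n^{-\zeta})\big).$$

Suppose that $z_n\not\to z_*$. Then $z_n$, whose increments tend to zero, crosses some nondegenerate closed subinterval of $[z_*-1,z_*+1]$ infinitely often in both directions. If $F$ is nonzero somewhere on it, shrink the interval so that $F$ has a strict sign there. All late steps from the interval then go in one direction, a contradiction. If $F$ vanishes on the interval, the steps taken from it are $O(n^{-1-\zeta})$ and hence summable, again a contradiction. Thus $z_n\to z_*$ and $P_n\to\Pi(z_*)$.

In all cases $P_n$ converges to some $P$. By (3.8),
$$\|p_{n+1}\|^{-2}-\|p_n\|^{-2}\to2g\sum_i\mu_i\Big(\sum_ka_{ik}P_k\Big)\Big(\sum_lb_{il}P_l\Big)>0.$$
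So $n\|p_n\|^2$ converges. With the signs from Lemma 3.7(ii), $\sqrt n\,x_n$ converges. □

We now come to the main theorem. For polynomials $f_1,\dots,f_t$, the *replicator equation* on the simplex $S_t=\{u\in\mathbb R^t:u\ge0,\ \sum_iu_i=1\}$ is
$$u_i'=u_i\Big(f_i(u)-\sum_ju_jf_j(u)\Big).\tag{3.10}$$
For an integer $D\ge1$, let $\mathcal I$ be the set of $t$-tuples $k$ of nonnegative integers with sum $D$. Put
$$\beta_k(u)=\frac{D!}{k_1!\cdots k_t!}u_1^{k_1}\cdots u_t^{k_t}\qquad(k\in\mathcal I).$$
On $S_t$ we have $\sum_k\beta_k(u)=1$ and $\sum_kk_i\beta_k(u)=Du_i$. So $\beta=(\beta_k)$ embeds $S_t$ in the standard simplex $S_{\mathcal I}$ of $\mathbb R^{\mathcal I}$.

**Theorem 3.9.** *Let $t\ge2$, let $c_i,\kappa_i,r_i>0$, and let $f_1,\dots,f_t$ be polynomials of degree less than $D$. There are a diagonal problem on $\mathbb R^{\mathcal I}$ with $t$ outputs and constants $\omega,C_*>0$ with the following property.*

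*For every $(\theta,\delta)$ satisfying Assumption 3.1(b) and every solution $u(\cdot)$ of (3.10) in $S_t$, there are runs, started at rest arbitrarily close to $0$, such that*
$$n\,x_{n,k}^2=(1-\theta-\delta)\,C_*\,\beta_k\big(u(\omega\log n+s_*)\big)+O(n^{-1/2})\qquad(k\in\mathcal I),\tag{3.11}$$
*where $s_*\in\mathbb R$ depends on the run. The cluster set of $\sqrt n\,x_n$ is homeomorphic to the forward limit set of $u(\cdot)$.*

*Proof.* **Step 1: the data.** Subtract the polynomial $\sum_j(1+Du_j)f_j/(t+D)$ from every $f_i$. This does not change (3.10). Afterwards $\deg f_i\le D$ and
$$\sum_i(1+Du_i)f_i(u)=0\quad\text{on }S_t.\tag{3.12}$$
Only these two properties are used below. By homogenizing, write $f_i=\sum_kf_{ik}\beta_k$ on $S_t$. For $P\in S_{\mathcal I}$, define
$$F_i(P)=\sum_lf_{il}P_l,\qquad G_k(P)=\frac1{t+D}\sum_i(1+k_i)F_i(P),$$
$$\bar G(P)=\sum_kP_kG_k(P),\qquad X_k(P)=P_k\big(G_k(P)-\bar G(P)\big).$$
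The flow $\psi_s$ of $X$ exists on $S_{\mathcal I}$ for all real $s$ and preserves every face. If $L$ is a Lipschitz constant of $X$ there, then $\psi_s$ is $e^{L|s|}$-Lipschitz.

At $P=\beta(u)$ we have $F_i(P)=f_i(u)$. Hence $\bar G(P)=0$ by (3.12), and
$$X_k(P)=\frac{\beta_k(u)}{t+D}\sum_i(k_i-Du_i)f_i(u).$$
On the other hand, (3.10) gives $\frac d{ds}\beta_k(u(s))=\beta_k(u)\sum_i(k_i-Du_i)f_i(u)$. Therefore
$$\psi_s\big(\beta(u(0))\big)=\beta\big(u(s/(t+D))\big).\tag{3.13}$$

Choose $\varepsilon>0$ with $\varepsilon\max|f_{ik}|<1$, $\varepsilon\max|\bar G|\le\frac14$ and $\varepsilon L\le\frac18$. With $\nu=\frac12\min_i\mu_i$, put
$$a_{ik}=1+k_i,\qquad b_{ik}=\frac\nu{\mu_i}(1-\varepsilon f_{ik}).$$
Then $0<b_{ik}<1\le a_{ik}$, so (3.7) defines a diagonal problem. It does not depend on $\theta$ or $\delta$.

**Step 2: the normalized recursion.** Fix a small $\eta\in(0,\eta_0]$. For $P\in S_{\mathcal I}$, start at rest at $(\eta\sqrt{P_k})_k$. By Lemma 3.4 and Theorem 3.5, this run is slow and $0<\|p_n\|\le\eta$. Put
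$$\sigma_n=2g\nu(t+D)\|p_n\|^2.$$
Since $\sum_ia_{ik}=t+D$ for every $k$, we have $2\langle a_k,\alpha_n\rangle=\sigma_n(1-\varepsilon G_k(P_n))$. So (3.8) gives
$$\frac1{\sigma_{n+1}}=\frac1{\sigma_n}+1-\varepsilon\bar G(P_n)+O(\sigma_n),\tag{3.14}$$
$$P_{n+1}=P_n+\varepsilon\sigma_nX(P_n)+O(\sigma_n^2)=\psi_{\varepsilon\sigma_n}(P_n)+O(\sigma_n^2).\tag{3.15}$$
The constants are uniform in $n$, $P$ and small $\eta$.

For small $\eta$ we have $\sigma_1\le2$, and $1/\sigma_n$ increases by at least $\frac12$ at each step. Thus $\sigma_n\le2/n$. The times $\varsigma_n=\varepsilon\sum_{j<n}\sigma_j$ then satisfy $\varsigma_n\le2\varepsilon(1+\log n)$, so
$$e^{L\varsigma_n}\le Cn^{1/4}.$$

**Step 3: every run follows an orbit.** Define $Z_n(P)=\psi_{-\varsigma_n}(P_n)$, a continuous self-map of $S_{\mathcal I}$. By (3.15),
$$\|Z_{n+1}(P)-Z_n(P)\|\le e^{L\varsigma_{n+1}}\|P_{n+1}-\psi_{\varepsilon\sigma_n}(P_n)\|\le Cn^{-7/4}.$$
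So $Z_n$ converges uniformly to a continuous map $Z$, with error $O(n^{-3/4})$. Applying $\psi_{\varsigma_n}$, we obtain
$$P_n=\psi_{\varsigma_n}(Z(P))+O(n^{-1/2}).\tag{3.16}$$

**Step 4: every orbit is followed by a run.** A coordinate that is zero at the start stays zero, and the flow preserves faces. Hence $Z$ maps each closed face into itself. By Lemma 2.3, there is $P$ with $Z(P)=\beta(u(0))$. For the corresponding run, (3.13) and (3.16) give
$$P_n=\beta\big(u(\varsigma_n/(t+D))\big)+O(n^{-1/2}).$$
In particular $\bar G(P_n)=O(n^{-1/2})$. By (3.14), $1/\sigma_n=n+O(n^{1/2})$, so
$$\sigma_n=\frac1n+O(n^{-3/2}),\qquad\varsigma_n=\varepsilon\log n+\text{const}+O(n^{-1/2}).$$
Since $x_n-p_n=O(n^{-3/2})$, we obtain (3.11) with
$$\omega=\frac{\varepsilon}{t+D},\qquad C_*=\frac1{2\nu(t+D)}.$$

By Lemma 3.7(ii), there are fixed signs such that the map
$$\Psi(u)=\Big(\pm\sqrt{(1-\theta-\delta)C_*\beta_k(u)}\Big)_k$$
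satisfies $\sqrt n\,x_n-\Psi(u(\omega\log n+s_*))\to0$. This map is continuous and injective on the compact set $S_t$. The times $\omega\log n+s_*$ tend to infinity with gaps tending to zero, and $u(\cdot)$ is Lipschitz. So the cluster set of $\sqrt n\,x_n$ is the image under $\Psi$ of the forward limit set of $u(\cdot)$. □

**Corollary 3.10.** *Let $t\ge2$, and let $\Omega$ be the limit set of a bounded forward orbit of a polynomial vector field on $\mathbb R^{t-1}$. For any parameters satisfying Assumptions 3.1, there are a diagonal problem with $t$ outputs and a run converging to $0$ for which the cluster set of $\sqrt n\,x_n$ is homeomorphic to $\Omega$.*

*Proof.* Identify $\mathbb R^{t-1}$ affinely with the hyperplane $\sum_iu_i=1$ so that the closure of the orbit lies in the relative interior of $S_t$. The vector field becomes a polynomial field $Y$ with $\sum_iY_i=0$.

Take $f_i=Y_i\prod_{j\ne i}u_j$. Then (3.10) reads $u'=(u_1\cdots u_t)Y(u)$. Along the orbit, the scalar factor lies between two positive constants, so the forward orbit and its limit set are unchanged. Now apply Theorem 3.9. □

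## 4. Examples

**Example 4.1 (the constants are sharp).** Take $\mathcal H_1=\mathcal H_2=\mathbb R$, $t=1$, $T_1=1$ and $B_1=N_{\{0\}}$. Then $R_1=I$ and $\gamma=\Lambda=c_1/\kappa_1$. Every slow run satisfies
$$n\,x_n^2\to\frac{(1-\theta-\delta)\kappa_1}{2c_1},$$
so (3.5) and (3.6) are both equalities. By comparison, with $\kappa_1=0$ and no inertia the iteration is $x_{n+1}=(1-c_1)x_n$.

**Example 4.2 (three outputs in $\mathbb R^3$).** Let $r_i=1$, $c_i=\kappa_i=\frac16$, and
$$T_1=\operatorname{diag}\Big(2\sqrt2,\ \frac32,\ \frac3{\sqrt5}\Big),\qquad B_1=\operatorname{diag}\Big(\frac13,\ \frac45,\ \frac54\Big).$$
Obtain $T_2,B_2$ and $T_3,B_3$ by shifting the diagonals cyclically one and two places to the right. The parameters $\rho=\frac12$, $\delta_{i,n}=\frac13$, $\rho_{i,n}=1$, $\theta=\frac14$, $\delta=-\frac1{1000}$ are admitted in [17] and give these $c_i$.

This is the construction of Theorem 3.9 with $\varepsilon=\frac19$ and the rock–paper–scissors payoffs $f_i=u_{i+1}-u_{i-1}$, with indices modulo $3$. These payoffs already satisfy (3.12) with $D=1$. Here $\bar G=0$, $X_k=P_kf_k(P)/4$, and we may take $L=(1+\sqrt3)/4$, so the conditions on $\varepsilon$ hold.

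The product $H(P)=P_1P_2P_3$ is conserved by the flow. Its level sets with $0<H<\frac1{27}$ are closed curves without equilibria, and hence periodic orbits.

Fix a unit vector $w$ whose coordinates are nonzero and not all of the same modulus, and start at rest at $\eta w$. The signs of the coordinates do not affect $P_n$. By (3.15), the total change of $H$ along the sequence $P_n$ is $O(\sum\sigma_n^2)=O(\eta^2)$. So for all small $\eta$, the orbit in (3.16) is periodic and nonconstant. Together with (3.14), this shows that
$$n\|x_n\|^2\to\frac{1-\theta-\delta}4,$$
while $x_n/\|x_n\|$ circles forever, asymptotically periodically in $\log n$. Thus the bound $t\le2$ in Theorem 3.8 is optimal.

**Example 4.3 (four outputs).** The Lorenz system is a quadratic vector field on $\mathbb R^3$ whose forward orbits are bounded. By Corollary 3.10, the limit set of any of its orbits occurs, up to homeomorphism, as the cluster set of $\sqrt n\,x_n$ for a diagonal problem with four outputs.

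## 5. Discussion

The constant $\kappa_i$ in (1.2) governs the asymptotics of the method, however small it is. Even under an error bound, a run started at rest near the solution set, but outside it, converges only at the rate $n^{-1/2}$. In (3.5), (3.6) and (3.11), the constants depend on inertia only through the factor $1-\theta-\delta$. For fixed $\theta$, a negative $\delta$ increases this factor. Among diagonal problems, the number of outputs decides whether a slow run must have a limiting direction, and the threshold is three.

We have not treated nontrivial operators $U_j$, or constants $\kappa_i$ that tend to zero with $n$. We also leave open whether $\sqrt n\,x_n$ must converge for two outputs when the $T_i$ and $B_i$ are symmetric positive definite matrices that do not commute.
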